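# Consequences of the shape of the group-size distribution for the long-run tragedy of the commune in additive cooperation games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cooperation games with continuous investments, a population of equal contributors may split into high and low investors, an outcome known as the tragedy of the commune. For additively separable benefits and costs, Brännström, Gross, Blasius and Dieckmann showed that fluctuating group size counteracts the first, infinitesimal step of this split. Here we ask whether it also does so in the long run, when strategies can change by any amount. We consider additive games with a concave benefit of the group's average investment and an arbitrary continuous cost. Long-run success is measured by the game's potential, which determines the stationary distribution of a stochastic imitation process. Our main result concerns all distributions with integer mean in which smaller groups are at least as common as larger ones. Under such a distribution, no polymorphic state fares better against the monomorphic states than it does when group size is fixed at the mean. This holds for finite and infinite populations and any number of strategies, and rests on a new inequality for averages of a random number of exchangeable variables. Narrow distributions, including Poisson distributions with large integer mean, can have the opposite effect. For each of them we construct a game in which fluctuations turn the outcome in an infinite population from monomorphic to polymorphic. Such reversals are impossible when the second derivative of the benefit is also concave.

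## 1. Introduction

Cooperative enterprises are often sustained by very unequal contributions. Doebeli et al. (2004) showed that such inequality can evolve among initially identical individuals. In the continuous snowdrift game, selection first leads to an intermediate investment and may then divide the population into cooperators and defectors. They called this the tragedy of the commune.

Natural groups vary in size, and Brännström et al. (2011) asked how this variation affects the tragedy. When benefits and costs are additively separable, they found that it leaves the singular investment unchanged and can only reduce the scope for evolutionary branching. At a given mean, the group-size distribution enters their criterion through a single number, the mean inverse group size. Their analysis concerns small mutations in a monomorphic population, and they proposed other ways of adopting strategies as a subject for further study.

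Peña (2012) and Peña and Nöldeke (2016) subsequently determined how variable group size affects games with two strategies, the latter by means of stochastic orders. Molina and Earn (2017) gave conditions for equal contributions to resist mutations of any size in groups of fixed size. These studies leave open whether fluctuations favor equality once a monomorphic population is compared with arbitrary polymorphic ones.

This question leads to a classical kind of inequality. The opening example of Brännström et al. compares pairs with an equal mixture of singletons and triples. Its global counterpart is exactly the inequality of Popoviciu (1965) for convex functions. The known extensions (Vasić and Stanković 1976; Grinberg 2008) compare a fixed size with a mixture of singletons and groups of one larger size. Recent work on averages concerns log-convexity of their moments in the sample size (Lamkin and Tkocz 2022; Gonçalves et al. 2026). To our knowledge, no result for general convex functions covers the geometric, logarithmic and truncated power-law distributions used to describe animal groups (Okubo 1986; Bonabeau et al. 1999; Niwa 2003).

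Our aim is to settle the question for these distributions, and in fact for every decreasing distribution with integer mean. We first express long-run outcomes of additive games through a potential. We then show that, for concave benefits, decreasing distributions never work against equality, whereas narrow distributions can induce the tragedy of the commune.

## 2. Additive cooperation games with fluctuating group size

In this section we describe groups and payoffs, introduce a process in which strategies change by steps of any size, and state what it means for fluctuations to favor equality.

### 2.1 Groups and payoffs

A fraction $q_k$ of groups has $k\ge1$ members. The mean group size is $m=\sum_k kq_k<\infty$, and an individual plays in a group of size $k$ with probability $p_k=kq_k/m$. We call $q$ *decreasing* if $q_1\ge q_2\ge\cdots$.

Investments lie in an interval $I$. In a group with investments $r_1,\dots,r_k$, player $i$ receives
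$$B\Big(\frac{r_1+\dots+r_k}{k}\Big)-C(r_i),$$
where $B$ and $C$ are continuous. These are the additively separable games of Brännström et al. (2011), in which branching requires $B$ to be locally concave.

A finite population has $N$ players. Groups are then sampled without replacement, and $q_k=0$ for $k>N$. The state of an infinite population is a compactly supported distribution of investments, from which group members are sampled independently. In either case, $U_k$ denotes the expected value of $B$ in a random group of size $k$.

### 2.2 Evolutionary dynamics

With $\bar C$ denoting the population's mean cost, the function
$$\Phi_q=\frac1m\sum_k q_kU_k-\bar C \tag{1}$$
is a potential for the game (Monderer and Shapley 1996; Sandholm 2001; see Appendix A).

In a finite population with a finite set of available investments, let each player revise its strategy at rate one. It considers investment $y$ with probability proportional to $\alpha_y+n_y$. Here $n_y$ is the number of other players using $y$, and $\alpha_y>0$ describes innovation. It adopts $y$ with probability $1/(1+e^{-\beta\Delta})$, where $\Delta$ is the resulting change in its own expected payoff and $\beta>0$ is the intensity of selection. As in Blume (1993), the stationary probability of a state is proportional to
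$$\nu\, e^{\beta N\Phi_q}, \tag{2}$$
where $\nu$ is its probability without selection.

Under strong selection, (2) concentrates on the global maximizers of $\Phi_q$. We call global maximizers *selected states*, in finite and infinite populations alike. The tragedy of the commune occurs in the long run if all selected states are polymorphic.

### 2.3 Equalizing fluctuations

A monomorphic state with investment $r$ has potential $B(r)/m-C(r)$, which depends on $q$ only through its mean. Given two distributions $q$ and $q^0$ with the same mean, we call $q$ *equalizing* relative to $q^0$ if $\Phi_q\le\Phi_{q^0}$ in every state. Passing from $q^0$ to $q$ then has the following effects for every cost function (Appendix A).

1. For any innovation rates and intensity of selection, the stationary odds of a polymorphic state against a monomorphic state do not increase.
2. The stationary probability of each monomorphic state does not decrease.
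3. If a monomorphic state was selected, it remains selected, and no new state becomes selected.

By (2), the first property, required for all finite sets of investments, is equivalent to being equalizing in a finite population.

## 3. Long-run consequences of fluctuating group size

For smooth payoffs and an infinite population concentrated near its mean $r$, with variance $v$, equation (1) gives
$$\Phi_q\approx \frac{B(r)}m-C(r)+\frac{v}{2m}\Big(\langle k^{-1}\rangle B''(r)-mC''(r)\Big),\qquad \langle k^{-1}\rangle=\sum_k\frac{q_k}k .$$
The sign of the last term is the criterion for disruptive selection found by Brännström et al. Fluctuations oppose branching because $1/k$ is convex, which makes $U_k$ concave in $k$ near monomorphism.

Away from monomorphism this concavity is lost. Take $B(x)=-|x-\frac12|$, and let half of an infinite population invest 0 and half invest 1. Then $-U_k$ begins $\frac12,\frac14,\frac14,\frac3{16},\frac3{16}$. Jensen's inequality in the group size is therefore unavailable.

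### 3.1 Consequences of decreasing distributions

**Theorem 1.** *Let $B$ be concave, and let $q$ be decreasing with integer mean $m$. In every state of a finite or infinite population,*
$$\sum_k q_kU_k\le U_m. \tag{3}$$
*Thus $q$ is equalizing relative to the fixed group size $m$.*

The proof is in Appendix B. It uses only that the sampled investments are bounded and exchangeable. In probabilistic terms, the average of $K$ such variables dominates the average of $m$ of them in convex order, whenever $K$ is independent of them and has a decreasing distribution with mean $m$.

The theorem covers geometric, logarithmic, uniform and power-law distributions with integer mean, with or without a cutoff. For none of them, and for no concave benefit and continuous cost, can fluctuations cause a long-run tragedy of the commune that a fixed group size would avoid.

### 3.2 Consequences of narrow distributions

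The assumption on the shape of $q$ cannot be dropped. We call $q$ *narrow* if its variance satisfies $0<\sigma^2<\infty$ and
$$\sum_{|k-m|>m/4}q_k(k-m)^2\le\frac{\sigma^2}{400}.$$
An equal mixture of sizes 3 and 5 is narrow. So is the Poisson distribution conditioned on $k\ge1$ when $m$ is large, since Markov's inequality for the fourth moment bounds the left side by a constant.

**Theorem 2.** *Let $q$ be narrow with integer mean $m$, and let the population be infinite. There are continuous nondecreasing functions $B$ and $C$ on $[0,1]$, with $B$ concave, such that the unique selected state for fixed group size $m$ is monomorphic, while every selected state for $q$ is polymorphic.*

The construction is in Appendix C. Invasion analysis of monomorphic populations cannot detect this reversal. A rare mutant $y$ among residents $r$ has invasion fitness
$$\frac1m\sum_kq_k\,k\Big[B\Big(r+\frac{y-r}k\Big)-B(r)\Big]-C(y)+C(r).$$
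For concave $B$, the factor multiplying $q_k$ is concave in $k$. The fluctuations in Theorem 2 thus help no rare mutant, yet they change which state is selected.

### 3.3 Consequences of general distributions

A further condition on the benefit excludes all such reversals. We call $q$ a *mean-preserving spread* of $q^0$ if the two have equal means and $q$ gives every convex sequence at least as large an expectation.

**Theorem 3.** *Let $B$ be twice continuously differentiable in the interior of $I$. If $B$ and $B''$ are both concave, every mean-preserving spread is equalizing, in finite and infinite populations. When investments are unconstrained ($I=\mathbb R$), this condition is also necessary for every such spread to be equalizing in every finite population.*

The condition holds for concave quadratics and, for $x\ge0$, for $\sqrt x$, $\log(1+x)$, $x/(1+x)$ and $1-e^{-x}$. The proof in Appendix D shows that it restores the concavity of $U_k$ in $k$. For two strategies in an infinite population, $U_k$ is a Bernstein polynomial. In that setting, results of this type under sign conditions on higher derivatives go back to Aramă and Ripianu (1961).

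## 4. Conclusions

At a given mean group size, the onset of the tragedy of the commune in additive games depends on fluctuations only through $\langle k^{-1}\rangle$. Its long-run occurrence depends on the shape of the distribution. For concave benefits and integer mean, decreasing distributions always preserve the conclusion suggested by the local analysis, whereas every narrow distribution reverses it in some game. Replacing an observed decreasing distribution by a Poisson distribution can therefore change a model's prediction qualitatively.

Our results concern stationary probabilities and global maxima of the potential, and do not exclude locally stable polymorphisms. Two questions remain open. The first is to characterize all distributions that satisfy (3) for every concave benefit; Popoviciu's mixture of sizes 1 and 3 shows that they need not be decreasing. The second is to find the corresponding result for benefits that depend on a group's total investment.

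## Appendix A: Evolutionary dynamics

A given player belongs to a fraction $k/N$ of all groups of size $k$. When it changes strategy, $NU_k$ therefore changes by $k$ times the change in its expected benefit in such groups. Since $p_k=kq_k/m$, the change in $N\Phi_q$ equals $\Delta$. In an infinite population, the derivative of $\Phi_q$ toward strategy $y$ is likewise the payoff of $y$ minus the mean payoff.

Let $\nu$ be proportional to $\prod_y\Gamma(\alpha_y+N_y)$, where $N_y$ counts all players using $y$. Under $\nu$, the conditional distribution of one player's strategy given the others is exactly the distribution of candidates. The probabilities of accepting a change and its reverse have ratio $e^{\beta\Delta}$. Hence (2) satisfies detailed balance, and it is the unique stationary distribution because the process is irreducible.

The ratio of a state's stationary probabilities under $q$ and $q^0$ is $Z\exp[\beta N(\Phi_q-\Phi_{q^0})]$ for a constant $Z$. If $q$ is equalizing, the exponential is at most one, with equality in monomorphic states. Thus $Z\ge1$, which gives properties 1 and 2. Property 3 holds because $\Phi_q\le\Phi_{q^0}$, with equality at the monomorphic maximizer.

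## Appendix B: Decreasing distributions

We compare both $q$ and the fixed size with a parabolic distribution. All comparisons are expanded in one family of nonnegative quantities $\theta_n$.

### B.1 Reductions

On a compact interval, $B$ is a uniform limit of affine functions minus nonnegative combinations of functions $|x-t|$. Affine functions give equality in (3), so we may take $B(x)=-|x-t|$. For sampled investments $X_1,X_2,\dots$ and a sequence $d$, put
$$F_k=\mathbb E\Big|\sum_{i\le k}(X_i-t)\Big|,\qquad F_0=0,\qquad A(d)=\sum_{k\ge1}\frac{d_kF_k}{k}.$$
We must show that $A(q)\ge F_m/m$.

Let $u^\ell$ be uniform on $\{1,\dots,\ell\}$. Then $q=\sum_\ell\lambda_\ell u^\ell$, where $\lambda_\ell=\ell(q_\ell-q_{\ell+1})$ is a probability distribution with mean
$$L=2m-1.$$
Such a distribution is a mixture of distributions with mean $L$ and at most two atoms. We may therefore assume that $q$ has finite support and work with finitely many exchangeable variables $X_1,\dots,X_N$. Necessarily $N\ge L$. If $N=L$, only $\ell=L$ occurs.

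### B.2 Two lemmas

Let
$$\eta(x,y,z)=|x|+|y|+|z|+|x+y+z|-|x+y|-|x+z|-|y+z|.$$
This function is symmetric, is unchanged when all signs are reversed, and vanishes if its arguments share a sign. Checking the four ranges of $-z$ delimited by $x$, $y$ and $x+y$ gives
$$\eta(x,y,z)=2\min(x,\,y,\,-z,\,x+y+z)_+\qquad(x,y\ge0\ge z), \tag{4}$$
where $s_+=\max(s,0)$. In particular $\eta\ge0$, which is Hlawka's inequality (Hornich 1942). Applied to sums over three disjoint blocks, it yields, for $i+j+k\le N$,
$$H(i,j,k):=F_i+F_j+F_k+F_{i+j+k}-F_{i+j}-F_{i+k}-F_{j+k}\ge0.$$

Call a linear form in $F_1,\dots,F_N$ *balanced* if it vanishes for $F_k=k$ and for $F_k=k^2$. Each $H(i,j,k)$ is balanced, as is $A(d)-A(d')$ for distributions with equal means. For $3\le n\le N$, define
$$\theta_n=\frac{\sum_{i+j+k=n}H(i,j,k)}{\binom n3\binom{n+2}2}\ge0,\qquad
E^n_k=\begin{cases}k(n-2k),&k<n,\\ \binom n3,&k=n,\\ 0,&k>n,\end{cases}$$
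where the sum is over ordered triples of nonnegative integers.

**Lemma 1.** *Every balanced form satisfies $\Lambda(F)=\sum_{n=3}^N\Lambda(E^n)\,\theta_n$.*

*Proof.* Counting triples shows that the numerator of $\theta_j$ is
$$\binom{j+2}2F_j+3\sum_{k\le j}(j-2k)F_k.$$
Evaluate this at $F=E^n$. For $j<n$ it vanishes because it is balanced. We have $\sum_kE^n_k=0$ by direct summation, and $\sum_k(n-k)E^n_k=0$ by the symmetry $k\leftrightarrow n-k$. For $j\ge n$, only the first term therefore remains. Thus $\theta_j(E^n)$ is one if $j=n$ and zero otherwise. Consequently $k,k^2,E^3,\dots,E^N$ form a basis, and the identity holds on this basis. ∎

We call the numbers $\Lambda(E^n)$ the *coefficients* of $\Lambda$. The value of $A(d)$ at $E^n$ is
$$R_n(d)=\frac{(n-1)(n-2)}6\,d_n+\sum_{k<n}(n-2k)d_k.$$
By the two sums in the proof, $R_n$ vanishes for $d_k=k$ and for $d_k=k^2$.

**Lemma 2.** *If $N\ge5$, then $2H(1,1,1)\le9H(1,1,2)$. Equivalently, $\theta_3\le9\theta_4$.*

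*Proof.* Take five numbers $x,y,z,v,v'$. Consider the nine values of $\eta$ whose arguments are two of $x,y,z$ and the sum of two of the remaining three numbers. We show that their sum is at least $2\eta(x,y,z)$. Taking expectations then proves the lemma.

We may assume that $x,y>0>z$ and that $h=\min(x,y,-z,s)>0$, where $s=x+y+z$. If $v\ge0$, then (4) shows that $\eta(x+v,y,z)$ and $\eta(x,y+v,z)$ are both at least $2h=\eta(x,y,z)$. The same applies if $v'\ge0$.

If $v,v'<0$, put $\delta=\min(h,(h-s-v)_+)$. By (4), $\eta(x,y,z+v)\ge2(h-\delta)$. If $\delta>0$, each of $x$, $-z$, $-v-v'$ and $y-s-v-v'$ is at least $\delta$, so (4) with reversed signs gives $\eta(x,z,v+v')\ge2\delta$. These two values sum to at least $2h$. By symmetry, so do $\eta(x,y,z+v')$ and $\eta(y,z,v+v')$. ∎

### B.3 Comparison with a parabolic distribution

Let $\pi_k=3k(2m-k)_+/(m(4m^2-1))$. This distribution has mean $m$, and $R_n(\pi)=(n-2m)_+$. Also $R_n(q)\ge n-2m$ for all $n$, since the terms $(n-2k)q_k$ with $k\ge n$ are nonpositive. Lemma 1 therefore gives
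$$A(q)-A(\pi)\ge\sum_\ell\lambda_\ell\sum_{n=3}^{2m}R_n(u^\ell)\theta_n,\qquad
R_n(u^\ell)=\begin{cases}\dfrac{(n-1)(n-2)}{6\ell},&n\le\ell,\\[4pt] n-\ell-1,&n>\ell.\end{cases} \tag{5}$$
Here $\theta_{2m}$ is taken to be zero if $N=L$. Put
$$Q=m^3\big(F_m/m-A(\pi)\big).$$
If $Q\le0$, the theorem follows from (5). If $Q>0$, it suffices to prove
$$Q\le\sum_{n=3}^{2m}\gamma_n\theta_n,\qquad \gamma_n=\frac{m^3R_n(u^\ell)}{2-\ell/L}, \tag{6}$$
for $\ell=L$ and, when $N\ge2m$, for every $\ell<L$.

Indeed, for $\ell>L$ and $n\le2m$ we have $R_n(u^\ell)\ge(L/\ell)R_n(u^L)$, and $L/\ell\ge2-\ell/L$. Given (6), every inner sum in (5) is thus at least $(2-\ell/L)Q/m^3$. Averaging over $\ell$ gives $A(q)-A(\pi)\ge Q/m^3$, as required.

The link between $\pi$ and the fixed size is the identity
$$\sum_{j=1}^{m-1}(m-j)H(j,j,m-j)=\sum_{\substack{k<2m\\ k\text{ odd}}}(2m-k)F_k+\frac12\sum_{\substack{k<2m\\ k\text{ even}}}(2m-k)F_k-m^2F_m. \tag{7}$$
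It follows by collecting terms in $H(j,j,m-j)=2F_j+F_{m-j}+F_{m+j}-F_{2j}-2F_m$. The remaining work is to compensate for the halved weight on even sizes.

### B.4 Mean group sizes 1, 2, 3, 4 and 6

In these cases $Q\le0$, that is,
$$\sum_{k<2m}(2m-k)F_k-\frac{4m^2-1}3F_m\ge0. \tag{8}$$
For $m=1$ this is an equality. For $m=3$, the left side is $H(1,2,2)+3H(1,1,2)-\frac23H(1,1,1)$, which is nonnegative by Lemma 2.

Suppose that $m$ is even and (8) holds for $m/2$. Applying it to sums of disjoint pairs, which are again exchangeable, gives
$$\sum_{j<m}(m-j)F_{2j}-\frac{m^2-1}3F_m\ge0.$$
Adding (7) gives (8) for $m$. This covers $m=2,4,6$.

### B.5 Mean group size 5

Call a sequence $(x_n)_{3\le n\le2m}$ *admissible* if
$$9x_3+x_4\le9\gamma_3+\gamma_4\qquad\text{and}\qquad x_n\le\gamma_n\quad(n\ge4).$$
Lemma 2 then gives $(\gamma_4-x_4)\theta_4\ge(x_3-\gamma_3)\theta_3$, so $\sum x_n\theta_n\le\sum\gamma_n\theta_n$. To prove (6), it is therefore enough to add to $Q$ nonnegative multiples of forms $H(i,j,k)$, with $i+j+k\le\min(N,2m)$, so that the coefficients become admissible.

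For $m=5$, the table lists the coefficients for $3\le n\le9$; all later ones vanish. Its last three rows give $Q+\sum_jc_jH(j,j,5-j)$ for the indicated weights $c$.

| Form | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|
| $Q$ | 0 | 0 | 250 | −500 | −375 | −250 | −125 |
| $H(1,1,4)$ | 4 | 8 | −28 | 56 | 0 | 0 | 0 |
| $H(2,2,3)$ | −3 | −10 | −7 | 56 | 84 | 0 | 0 |
| $H(3,3,2)$ | 0 | −12 | −24 | 24 | 72 | 120 | 0 |
| $H(4,4,1)$ | 1 | 10 | −41 | 28 | 27 | −30 | 165 |
| $c=(3,2,3,2)$ | 8 | −12 | −2 | −92 | 63 | 50 | 205 |
| $c=(2.4,1.3,3,1.8)$ | 7.5 | −11.8 | 27.9 | −170.4 | −1.2 | 56 | 172 |
| $c=(4.15,3.1,2.25,0.75)$ | 8.05 | −17.3 | 27.35 | −19 | 67.65 | −2.5 | −1.25 |

All entries are exact. The first choice is admissible for $\ell=4$, where $(\gamma_3,\dots,\gamma_9)=\frac{1125}{14}(\frac1{12},\frac14,0,1,2,3,4)$. The second is admissible for $\ell=6$, where this vector is $\frac{375}4(\frac1{18},\frac16,\frac13,\frac59,0,1,2)$. For every other $\ell\le9$ we have $9\gamma_3+\gamma_4\ge\frac{500}9$, $\gamma_5\ge\frac{250}9$ and $\gamma_7\ge\frac{625}9$, so the third choice is admissible.

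### B.6 Mean group sizes of at least 7

Fix $\ell\le L$, and put $a=\ell+1$, $b=2m-a$ and $g=m^3L/(L^2-b^2)$. Then
$$\gamma_n=\frac{(n-1)(n-2)}6\,g\quad(n<a),\qquad \gamma_n\ge\frac{m^3}2(n-a)\quad(n\ge a).$$

We first add (7) to $Q$. Since $R_n$ annihilates $k(2m-k)$, the resulting coefficients for $n\le2m$ are
$$\rho_n=\frac{(-1)^n}2\sum_{\substack{k<n\\ n-k\text{ odd}}}(n-2k)k(2m-k)
=\begin{cases}\frac1{24}(n^2-1)\big(n(2m-n)+3\big),&n\text{ odd},\\[3pt]-\frac1{24}\,n(n^2-4)(2m-n),&n\text{ even}.\end{cases}$$
In particular, $9\rho_3+\rho_4=14m-10$ and $\rho_5=10m-22$. For even $n$ we have $\rho_n\le0$. For odd $n$,
$$\rho_n\le\frac n{24}\Big(\frac{32}{27}m^3+6m\Big)\le\frac{nm^3}{18},\qquad\text{so that}\quad\rho_n\le\gamma_n\ \text{ if }\ n\ge\frac{9a}8. \tag{9}$$

To correct the odd indices near $a$ we use $h_k=H(1,1,k-1)$, for odd $k$ with $5\le k<2m$. With $D_k=(k-3)(k+1)(k+2)/3$, its coefficients are as follows.

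| $n\le k-2$ | $n=k-1$ | $n=k$ | $n=k+1$ | $n\ge k+2$ |
|---|---|---|---|---|
| $4$ | $4+\binom{k-1}3$ | $-D_k$ | $\binom{k+3}3$ | $0$ |

**The case $a\le5$.** Here $9\gamma_3+\gamma_4\ge m^3/2$, and (9) covers every odd $n>a$. For $a\le4$, the sequence $\rho$ is already admissible. For $a=5$, add $(\rho_5/28)h_5$. This gives $x_4=(12-8m)/7<0$, $x_5=0$, $x_6=4m+4$ and $9x_3+x_4=(208m-312)/7$. The last two quantities are at most $m^3/2$, so the result is admissible.

**The case $a\ge6$: construction.** Let $W$ be the set of odd $k$ with $a\le k<\min(9a/8,2m)$. It has at most $w=\lceil a/16\rceil$ elements and is empty when $\ell=L$. Add
$$\sum_{k\in W}\frac{2m-k}8\,h_k,\qquad\text{and put}\quad\varepsilon_0=\frac12\sum_{k\in W}(2m-k)\le\frac{wb}2.$$
Direct expansion shows that both
$$\rho_n-\frac{2m-n}8(D_n+4)\quad(n\text{ odd})$$
and
$$\rho_n+\frac{2m-n-1}8\binom n3+\frac{2m-n+1}8\binom{n+2}3\quad(n\text{ even})$$
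equal $\frac12\sum(2m-k)$, summed over odd $k<n$. The remaining constants 4 contribute at most the corresponding sum over odd $k$ with $n\le k<2m$. The new coefficient is therefore at most $m^2/2$ for $n\in W$ and for even $n<2m$. At $n=2m$ it is at most $\frac18\binom{2m+2}3\le m^3/4$.

If $a$ is even, the coefficient at $a$ is at most
$$\rho_a+\frac b8\binom a3+\varepsilon_0\le b\Big(\frac w2-\frac{a(a-2)(a+5)}{48}\Big)\le0,$$
and we put $\varepsilon=\varepsilon_0$.

If $a$ is odd, the coefficient at $a$ is
$$s=\frac{(a-1)(a+1+2b)}8+\varepsilon_0\le\frac{m^2}2.$$
We then also add $(s/D_a)h_a$ and put $\varepsilon=\varepsilon_0+4s/D_a$. This cancels the coefficient at $a$. It raises the one at $a+1$ by at most $2s$, and each lower one by at most $s$. Since $a\ge7$, we have $4s/D_a\le\frac14+\frac b{16}+\frac{\varepsilon_0}{24}$.

In both cases, $\varepsilon\le(7wb+3)/12$.

**The case $a\ge6$: verification.** Let $x_n$ be the final coefficients. We have $x_a\le0$. For $n>a$, either $x_n=\rho_n$ and (9) applies, or $x_n\le m^3/4+m^2\le\gamma_n$. For the lower indices we use
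$$4g\ge2m^2+m+\frac{4m^3}{L^3}\,b^2,\qquad \frac{4m^3}{L^3}\ge\frac12. \tag{10}$$
For even $n$ with $6\le n<a$, it gives $x_n\le m^2\le\gamma_n$.

At all remaining indices, $x_n=\rho_n+\varepsilon$. The condition on $9x_3+x_4$ reads
$$14m-10+10\varepsilon\le4g. \tag{11}$$
By (10) and the bound on $\varepsilon$, it follows from
$$\frac{35}6\,wb\le\frac{4m^3}{L^3}\,b^2+m(2m-13)+\frac{15}2.$$
If $a\le16$, then $w=1$. The right side is at least $0.6b^2+14.5$ for $m=7$, and at least $0.5b^2+31.5$ for $m\ge8$. Both exceed $35b/6$ for every $b$. If $a\ge17$, substituting $2m=a+b$ shows that the right side is at least $b^2+(a-6.5)b+34\ge ab$, while $35w/6\le a$. This proves (11).

Finally, (11) gives $\varepsilon\le0.4g-1.4m+1$, so $x_4\le g=\gamma_4$. Together with (10), it gives
$$x_5\le8.6m-21+0.4g\le2g=\gamma_5.$$
For odd $n$ with $7\le n<a$, the bound $n(2m-n)+3\le m^2+3\le2g$ gives
$$x_n\le\Big(\frac{n^2-1}{12}+\frac25\Big)g\le\gamma_n.$$
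The sequence is admissible, which proves (6) and completes the proof of Theorem 1. ∎

## Appendix C: Narrow distributions

Narrowness forces $m\ge4$. Put $t=3/(2m)$, $p=1/m$, $z=1-p$ and $B(x)=\min(x,t)$.

**A polymorphism that gains from fluctuations.** Let a fraction $p$ invest 1 and the rest invest 0. For $2m/3\le k\le4m/3$, the benefit falls short of $t$ only in groups with at most one investor. With $j_k=k/m-2/3$, this gives
$$U_k=t\big[1-z^{k-1}(z+j_k)\big].$$
Within this range,
$$U_{k+1}-U_k=tpz^{k-1}j_k,\qquad U_{k+1}-2U_k+U_{k-1}=tp^2z^{k-2}(1-j_k).$$
For $|k-m|\le m/4-1$, the second difference is at least $\frac5{12}e^{-5/4}tp^2\ge t/(9m^2)$. Let $\kappa=(U_{m+1}-U_{m-1})/2$, which lies in $[0,t/m]$. Then
$$U_k-U_m-\kappa(k-m)\ge\frac{t(k-m)^2}{m^2}\times\begin{cases}1/18,&|k-m|\le m/4,\\-20,&|k-m|>m/4,\end{cases}$$
where the second case uses only $0\le U_k\le t$. Averaging over $q$ gives
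$$G:=\sum_kq_kU_k-U_m\ge\frac{t\sigma^2}{m^2}\Big(\frac{399}{7200}-\frac1{20}\Big)>0.$$

**The cost.** Let $f(y)$ be the value of $U_m$ when a fraction $y$ invests 1 and the rest invest 0. As a Bernstein polynomial of $B$, it is concave and nondecreasing. Since $f(0)=0$, $f'(0)=1$ and $f(1)=t<1$, it is strictly concave. Its tangent $v+c_1y$ at $p$ thus satisfies $0<v<t<v+c_1$ and $c_1\le1$.

Choose $0<\epsilon<\min(G,t-v)$, put $c_t=t-v-\epsilon$, and define
$$mC(x)=\begin{cases}\min(2x,c_t),&0\le x\le t,\\ \min\big(c_t+2(x-t),\,c_1\big),&t\le x\le1.\end{cases}$$
This cost is continuous and nondecreasing, with $mC(t)=c_t$ and $mC(1)=c_1$.

**Fixed group size.** Move every investment on a rising segment of $C$ to the left end of that segment, and every investment on a flat segment to its right end. The first move strictly raises the potential, because $B$ has slope at most one. The second does not lower it. The resulting state uses only $0$, $t$ and $1$.

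In such a state, let a fraction $\phi$ invest 0 or 1, with a proportion $y$ of these investing 1. A group with $j$ such members, whose average investment is $Y$, has benefit $(1-j/m)t+(j/m)B(Y)$. The expectation of $B(Y)$ is at most $f(y)$, by Jensen's inequality applied to the subgroups of size $j$ in a group of $m$ such players. Hence
$$m\Phi\le(1-\phi)(t-c_t)+\phi\big(f(y)-c_1y\big)\le v+(1-\phi)\epsilon.$$
Among these states, the value $v+\epsilon$ is attained exactly when everyone invests $t$. Any maximizer must therefore be supported on the first flat segment. As $B$ is strictly increasing there, the monomorphic state $t$ is the unique maximizer.

**Fluctuating group size.** Monomorphic states still have $m\Phi_q\le v+\epsilon$, whereas the polymorphism above has $m\Phi_q=v+G$. A maximizer exists because $\Phi_q$ is weakly continuous on the distributions on $[0,1]$. Every maximizer is polymorphic, which proves Theorem 2. ∎

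## Appendix D: General distributions

Every mean-preserving spread is equalizing exactly when $U_k$ is concave in $k$ in every state.

**Sufficiency.** By conditioning on a sample of size $n\ge3$, it suffices to prove $U_{n-2}-2U_{n-1}+U_n\le0$ in a population of $n$ players. By continuity we may assume that their investments $x_i$ lie in a compact interval $J$ in the interior of $I$.

Let $f(x)=-B(x)+\epsilon x^2$ with $\epsilon>0$, and let $T(x_1,\dots,x_n)$ be the same second difference with $f$ in place of $B$. Minimize $T$ over $J^n$. Suppose that a minimizer is not constant. Label its largest entry $x_1$ and its smallest $x_2$, and let $z$ be the average of the others. Differentiation gives
$$\binom n2(\partial_1-\partial_2)T=\frac1{n-2}\sum_{j\ge3}\psi(x_j)-\Big[f'\Big(z+\frac{x_1-z}{n-1}\Big)-f'\Big(z+\frac{x_2-z}{n-1}\Big)\Big],$$
where
$$\psi(y)=f'\Big(z+\frac{x_1-y}{n-2}\Big)-f'\Big(z+\frac{x_2-y}{n-2}\Big).$$
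The function $\psi$ integrates the convex function $f''$ over a translated interval, so it is convex. The first term is thus at least $\psi(z)$. Since $x_2\le z\le x_1$ and $f'$ is strictly increasing, $\psi(z)$ strictly exceeds the bracket.

Moving $x_1$ and $x_2$ toward each other therefore lowers $T$, a contradiction. The minimizer is constant, and so $T\ge0$. Letting $\epsilon\to0$ proves sufficiency.

**Necessity.** Let $I=\mathbb R$. For three players investing $y-h$, $y$ and $y+h$,
$$U_1-2U_2+U_3=\frac{h^2}6B''(y)+o(h^2),$$
so $B''\le0$. Next let $N$ be even, with half the players investing $y+(N-1)h$ and half $y-(N-1)h$. As $N\to\infty$, the quantity $U_{N-2}-2U_{N-1}+U_N$ tends to
$$\tfrac14\big[B(y+2h)-4B(y+h)+6B(y)-4B(y-h)+B(y-2h)\big].$$
All fourth differences of $B$ are therefore nonpositive. Every mollification of $B$ then has a nonpositive fourth derivative, and passing to the limit shows that $B''$ is concave. This proves Theorem 3. ∎
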